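\documentclass[aps,reprint,amsmath,amssymb,prx]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ie}{I_{\rm end}}
\newcommand{\Is}{I_{\rm snap}}

\begin{document}

\title{Frustration sets the capacity of plasticity-induced multistability for the order of scalar stimuli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Fast synaptic plasticity can make a neural circuit multistable, so that the attractor it reaches depends on the order of its inputs. Here, we determine how much of that order can be retained by plasticity variables that are driven by a scalar stimulus, interact with fixed signs, and relax to equilibrium during each stimulus. For a random ordering of $L$ amplitudes, the largest information compatible with a given sign pattern takes one of two values. If the stimulus reaches no variable along pathways of opposite sign, it is exactly $\sum_{j=2}^L H_2(1/j)$, where $H_2$ is the binary entropy. This grows as $\log^2 L$, whatever the number of variables. For every other sign pattern it is the full $\log L!$, attained at stable attractors by suitably designed nonlinearities. We then show that a single plasticity variable cannot escape the squared-logarithm law by changing its timescale. For independently drawn stimuli with exponentially distributed durations, any scalar flow or diffusion retains on average at most $9\log_2^2(4L)$ bits about their order. Finally, we apply these results to linear populations with fast plasticity. Excitatory Hebbian networks obey the smaller capacity, whereas two gains with mixed Hebbian and anti-Hebbian drive can retain the entire sequence.
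\end{abstract}

\maketitle

\section{Introduction}
\noindent Many tasks depend on the order of events as much as on their identity. A circuit can be sensitive to order only if its state keeps a trace of past inputs, and rapidly changing synapses are a natural place for such a trace \cite{buonomano,mongillo}. A trace that merely decays is lost when stimuli are long. It can persist if plasticity creates several attractors, because different orderings may then end in different attractors \cite{ballintyn}.

Barzon, Busiello and Nicoletti recently gave this mechanism an information-theoretic formulation \cite{barzon}. In their model, two linear populations share one Hebbian gain. When the gain is faster than the stimulus it can be bistable, and the activity then carries information on the ordering of three stimulus amplitudes. They trace this ability to the timescale of plasticity, and suggest that more plasticity variables might support richer computations. Their work leaves open how much of a long sequence the mechanism can retain, and what a circuit needs in order to retain all of it.

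Related questions arise in driven disordered matter \cite{keim}. Cooperative interactions imply return-point memory, whereby only a nested list of past extrema affects the state \cite{mayergoyz,middleton,sethna}. The resulting states have been counted and proposed for information storage \cite{perkovic,terzi}, and the list has been characterized as a minimal sufficient statistic \cite{frydrych}. Particular frustrated systems are known to violate return-point memory and to recognize sequences \cite{vanhecke,liu,lindeman}. Such examples support the hypothesis, discussed in Ref.~\cite{lindeman}, that frustration enlarges memory capacity. We prove an exact form of it for continuous dynamics, by computing the capacity of every sign pattern. We also prove a forgetting law for one variable that holds even where return-point memory fails.

Section~\ref{sec:main} summarizes the findings and Section~\ref{sec:model} defines the model. Section~\ref{sec:sign} treats fast plasticity with any number of variables, and Section~\ref{sec:one} treats one variable on any timescale. Section~\ref{sec:hebb} returns to linear populations, and Section~\ref{sec:disc} discusses limitations and open problems.

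\section{Main results}\label{sec:main}
\noindent We first consider deterministic plasticity that is fast compared with a scalar stimulus, and whose interactions have fixed signs. We call the sign pattern frustrated if the stimulus reaches some variable along two pathways of opposite sign. The largest information on a uniformly random ordering of $L$ amplitudes that an unfrustrated pattern allows is
\begin{equation}\label{eq:CL}
C_L=\sum_{j=2}^L H_2(1/j)=\frac{\frac12\ln^2L+\ln L}{\ln 2}+O(1)
\end{equation}
bits. Here $H_2(q)=-q\log q-(1-q)\log(1-q)$, and $\log$ is in base 2 throughout. Every frustrated pattern admits a network that retains all $\log L!$ bits (Theorem~\ref{thm:sign}). For $L=100$, the two capacities are about 21 and 525 bits.

We then drop the sign conditions and the separation between plasticity and stimulus timescales, and allow noise and arbitrary stimuli. If the stimuli are drawn independently and last for exponential times, one plasticity variable retains on average $O(\log^2L)$ bits, however many attractors it has. This order of growth is attained, and with two variables it rises to $L\log L$ (Theorem~\ref{thm:one} and the remarks after it).

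Both capacities, $C_L$ and $\log L!$, are attained by linear populations with exponential gains and quadratic plasticity rules (Theorem~\ref{thm:hebb}).

\section{Model}\label{sec:model}
\noindent Consider $N$ populations with activities $\bm x$, driven by a stimulus $h$, whose connections depend on $d\ge1$ plasticity variables $\bm\gamma$:
\begin{equation}\label{eq:net}
\begin{split}
\tau\dot{\bm x}&=-\hat r\bm x+\hat A(\bm\gamma)\bm x+h\bm\Lambda+\sqrt{2\tau}\,\sigma\bm\xi ,\\
\tau_a\dot\gamma_a&=-\gamma_a+\bm x^T\hat P_a\bm x .
\end{split}
\end{equation}
The matrix $\hat r$ is diagonal and $\bm\xi$ is white noise. The model of Ref.~\cite{barzon} has $N=2$, $d=1$ and $\hat A\propto e^\gamma$. We assume that the eigenvalues of $\hat M=\hat r-\hat A$ have positive real parts. At fixed $(\bm\gamma,h)$, the stationary activity is Gaussian with mean $h\bm m$ and covariance $\hat\Sigma$, where
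\begin{equation}\label{eq:moments}
\bm m=\int_0^\infty\! e^{-\hat Mt}\bm\Lambda\,dt,\quad
\hat\Sigma=2\sigma^2\!\int_0^\infty\! e^{-\hat Mt}e^{-\hat M^Tt}dt .
\end{equation}
As in Ref.~\cite{barzon}, activity is the fastest process and is averaged out. This leaves
\begin{equation}\label{eq:slow}
\dot{\bm\gamma}=\bm F(\bm\gamma,h),
\end{equation}
with $\tau_aF_a=-\gamma_a+{\rm tr}(\hat P_a\hat\Sigma)+h^2\bm m^T\hat P_a\bm m$. Other neuron models and rules give other functions $\bm F$. We therefore call a \emph{network} any equation of the form \eqref{eq:slow} on $\mathbb R^d$ that is locally Lipschitz in $\bm\gamma$.

Fix a baseline and $L\ge2$ amplitudes, $0\le h_0<h_1<\dots<h_L$, and let $\Delta$ be the smallest gap between them. The network starts at an equilibrium for $h_0$ and receives $h_1,\dots,h_L$ in a uniformly random order $\mathcal H$. In the \emph{fast regime}, each stimulus takes $\bm\gamma$ to the limit of its trajectory, and we consider only networks for which these limits exist. A network is \emph{robust} if its initial state and all these limits are hyperbolic sinks, near which $\bm F$ is $C^1$.

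The \emph{state} $Y_t$ is the pair formed by the $t$-th stimulus and the value of $\bm\gamma$ when that stimulus ends. We study the mutual informations
\begin{equation}
\Ie=I(\mathcal H;Y_L),\qquad \Is=I(\mathcal H;Y_T),
\end{equation}
where $T$ is uniform on $\{1,\dots,L\}$, independent, and not disclosed. The activity depends on the past only through the state, so these quantities bound the corresponding information in $\bm x$. In particular, $\Is$ bounds the quantity $I_{\bm x,\mathcal H}$ of Ref.~\cite{barzon} for stimuli of equal duration.

A \emph{sign pattern} $\mathcal G$ is a directed graph, with signed edges, whose nodes are the stimulus and the $d$ variables. It has no self-edges, no parallel edges and no edges into the stimulus, and every variable is reachable from the stimulus. A network \emph{follows} $\mathcal G$ if, for $h\in[h_0,h_L]$, each $F_b$ is nondecreasing in the nodes with a positive edge to $b$, nonincreasing in those with a negative edge to $b$, and independent of all others except $\gamma_b$. Its dependence on $\gamma_b$ is unrestricted.

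The sign of a directed walk is the product of its edge signs. The pattern is \emph{frustrated} if two walks from the stimulus to the same variable have opposite signs. Choose a spanning tree directed away from the stimulus, and replace some $\gamma_a$ by $-\gamma_a$ so that all tree edges are positive. After this change of variables, $\mathcal G$ is frustrated exactly when a negative edge remains.

\section{Fast plasticity and the role of frustration}\label{sec:sign}

\begin{theorem}\label{thm:sign}
Fix the amplitudes and a sign pattern $\mathcal G$, and consider the fast regime.

(a) If $\mathcal G$ is unfrustrated, every network that follows it satisfies
\begin{equation}\label{eq:bounds}
\Ie\le C_L,\qquad \Is\le\Big(1+\frac1L\Big)C_L-\log L .
\end{equation}
Some robust network that follows $\mathcal G$ attains both bounds.

(b) If $\mathcal G$ is frustrated, some robust network that follows it has a different state for every sequence of distinct stimuli. For this network,
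\begin{equation}\label{eq:full}
\Ie=\log L!,\qquad \Is=\frac1L\sum_{t=1}^L\log\frac{L!}{(L-t)!}.
\end{equation}
\end{theorem}

\noindent The values in Eq.~\eqref{eq:full} are the entropy of $\mathcal H$ and the mean entropy of its prefixes, so no system can exceed them. For $L=3$, the case studied in Ref.~\cite{barzon}, the largest $\Is$ is $0.97$ bits without frustration and $2.25$ bits with it.

\subsection{Unfrustrated networks keep only extrema}
\noindent The \emph{stack} of a sequence of distinct stimuli lists its maximum, then the minimum among the later stimuli, then the maximum among the stimuli after that one, and so on until the sequence ends. The next lemma is the return-point property of Ref.~\cite{sethna}, whose argument we repeat in our setting.

\begin{lemma}\label{lem:rpm}
In an unfrustrated network, a sequence and its stack lead to the same state.
\end{lemma}

\begin{proof}
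We may assume that all edges are positive. The comparison theorem for cooperative systems then applies: if two initial conditions are ordered componentwise, and their inputs are ordered in the same way, the trajectories remain ordered \cite{angeli}.

Let $\bm\gamma'$ be an equilibrium for $h_i$, and let $\bm\gamma''$ be its limit under $h_j$, with $j>i$. Comparison gives $\bm\gamma'\le\bm\gamma''$, and shows that the box between these points is invariant under every stimulus in $[h_i,h_j]$. Under $h_j$, any trajectory in the box is squeezed between the trajectory of $\bm\gamma'$ and the constant $\bm\gamma''$, so it converges to $\bm\gamma''$. Hence a run of intermediate amplitudes presented between $h_i$ and $h_j$ can be deleted. The case $j<i$ is symmetric. Apply this first to the baseline and the first entry of the stack, and then to each pair of consecutive entries.
\end{proof}

\subsection{Record statistics give the exact capacity}
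\noindent Let $S_t$ be the stack of the first $t$ stimuli. By Lemma~\ref{lem:rpm}, $\Ie\le H(S_L)$ and $\Is\le I(\mathcal H;S_T)$, where $H$ denotes entropy. Both are equalities if different stacks lead to different states.

To compute $H(S_L)$, generate $\mathcal H$ by giving each stimulus an independent uniform presentation time. We inspect the stimuli one by one, and call a stimulus a \emph{record} if its time is later than all those inspected before it. Start with $h_L$, which is a record. Inspect $h_1,h_2,\dots$ upward until a record appears. Then inspect the remaining stimuli downward from the largest until the next record appears, and keep alternating until none is left.

When a record is found, every stimulus presented after it is still uninspected. The next record is therefore the smallest or the largest of those stimuli, in alternation. Thus the records are exactly the entries of $S_L$. Let $B_j$ indicate that the $j$-th inspection finds a record. By running the procedure, $S_L$ and $(B_2,\dots,B_L)$ determine each other.

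Each inspection is chosen using only earlier inspections, so the inspected times are independent and uniform. By R\'enyi's theorem \cite{renyi}, the record indicators of such a sequence are independent, with $\Pr(B_j=1)=1/j$. Hence
\begin{equation}
H(S_L)=\sum_{j=2}^LH_2(1/j)=C_L .
\end{equation}
The expansion in Eq.~\eqref{eq:CL} follows from $H_2(1/j)\ln2=(1+\ln j)/j+O(j^{-2})$.

For the snapshot, consider a uniform ordering of $L+1$ stimuli. The part after the maximum is a uniform ordered sample of the other $L$ stimuli, and its length is uniform on $\{0,\dots,L\}$. Reversing the ranks of the amplitudes shows that $S_{T'}$ has entropy $C_{L+1}$ when $T'$ is uniform on $\{0,\dots,L\}$. Separating the event that the stack is empty gives
\[
C_{L+1}=H_2\Big(\frac1{L+1}\Big)+\frac{L}{L+1}H(S_T),
\]
so $H(S_T)=(1+1/L)C_L$. Given $\mathcal H$, the stacks $S_1,\dots,S_L$ have different last entries, so $H(S_T|\mathcal H)=\log L$. This proves Eq.~\eqref{eq:bounds}.

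\subsection{One variable attains the bound}\label{sec:landscape}
\noindent For integers $i<j$, define words recursively by
\[
U_{ij}=\prod_{c=i+1}^{j-1}(V_{ic}\;c),\qquad V_{ij}=\prod_{c=i+1}^{j-1}(c\;U_{cj}),
\]
where products denote concatenation in increasing order of $c$. All letters of these words lie strictly between $i$ and $j$. The displayed $c$ is the first letter $\ge c$ in $U_{ij}$, and the last letter $\le c$ in $V_{ij}$.

Place the letters of the word $0\,U_{0,L+1}$ at consecutive integers. If position $n$ carries the letter $c$, set $E(\gamma)=h_c+\Delta(\gamma-n)$ for $|\gamma-n|\le1/4$. Interpolate linearly in between and extend $E$ by constants. Start the network
\begin{equation}\label{eq:landscape}
\dot\gamma=h-E(\gamma)
\end{equation}
at the letter $0$. Each occurrence of $c$ is a hyperbolic sink for $h_c$.

Let $i<c<j$. From a letter $i$ immediately to the left of a block $U_{ij}$, the stimulus $h_c$ moves $\gamma$ rightward to the displayed $c$, which is immediately to the right of a block $V_{ic}$. From a letter $j$ immediately to the right of $V_{ij}$, it moves $\gamma$ leftward to the displayed $c$, which is immediately to the left of $U_{cj}$. The entries of a stack thus select nested blocks, and different stacks end at different positions.

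Assign Eq.~\eqref{eq:landscape} to a child of the stimulus in the spanning tree, and let $\dot\gamma_a=-\gamma_a$ for the other variables. This completes the proof of Theorem~\ref{thm:sign}(a).

\subsection{Frustration allows perfect recall}
\noindent We first treat two minimal patterns, the incoherent feedforward loop and the negative feedback loop. The same pair is known to permit adaptation and nonmonotonic responses in biochemical networks \cite{ma,ascensao}.

\emph{Incoherent feedforward loop.} Take a smooth, compactly supported function $c(y,h)$ such that $c(h_j,h_j)=0$, and such that the values $c(h_i,h_j)$ for $i\ne j$ are distinct integer powers $1,2,4,\dots$ of two. Let
\begin{equation}\label{eq:ffl}
\begin{split}
\dot y&=h-y,\\
\dot z&=(h-y)\,[1-\epsilon\,\partial_yc(y,h)]-\epsilon\eta\sin2\pi n,
\end{split}
\end{equation}
where $n=(z-y)/\epsilon$, and start from $y=z=h_0$. For small $\epsilon,\eta>0$, the velocity $\dot z$ increases with $h$ and decreases with $y$. The points with $y=h$ and integer $n$ are sinks, with eigenvalues $-1$ and $-2\pi\eta$.

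Suppose that the network rests at $y=h_i$, $n=n_0$ when the stimulus switches to $h_j$. The quantity $Q=n+c(y,h_j)$ starts at the integer $n_1=n_0+c(h_i,h_j)$ and obeys
\[
\dot Q=-\eta\sin2\pi[Q-c(y,h_j)] .
\]
There is a time $t_0$, independent of $\eta$, $i$ and $j$, after which $|c(y,h_j)|\le1/16$. If $\eta t_0\le1/8$, then $|Q-n_1|\le1/8$ at time $t_0$. From then on, $\dot Q$ points inward at both ends of this interval. Since $c(y,h_j)\to0$, it follows that $n\to n_1$.

Each transition therefore adds its own power of two to $n$. The binary expansion of $n$ lists the transitions that have occurred, and following them from $h_0$ recovers the sequence.

\emph{Negative feedback loop.} Here we use a stick-slip oscillator to produce a Cantor code, in the sense of Ref.~\cite{tsuda}. Let $D(v)={\rm sgn}(v)\max(|v|-1,0)$. Define $\phi(v)=(\Delta/2)\sin\pi v$ for $|v|\le1$, and $\phi(v)=2\zeta D(v)$ otherwise. Consider
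\begin{equation}\label{eq:nfb}
\dot v=h-z-\phi(v),\qquad \dot z=D(v)-\eta\chi(z),
\end{equation}
started from $v=0$, $z=h_0$. The function $\chi$ is specified below. Choose $\zeta<1$ so close to 1 that
\[
\alpha=e^{-\pi\zeta/\sqrt{1-\zeta^2}}\le\frac{\Delta}{8(h_L-h_0+\Delta)} .
\]

First take $\eta=0$. Suppose that $|v|<1/2$ and that $z$ lies within $\Delta/8$ of the previous stimulus. A new stimulus $h$ creates a mismatch $e=h-z$ with $|e|\ge7\Delta/8$ and $\alpha|e|\le\Delta/8$. By symmetry, assume $e>0$.

The variable $v$ rises to 1 while $z$ stays fixed. For $v>1$ we have $\dot z=v-1$ and $\ddot z+2\zeta\dot z+z=h$. After half an oscillation, $v$ returns to 1 with $z=h+\alpha e$. Then $z$ is fixed again, and $v$ decreases to the root of $\phi(v)=-\alpha e$ in $(-1/2,0)$. The starting assumptions are restored, and
\begin{equation}\label{eq:cantor}
z_{\rm new}=h+\alpha(h-z_{\rm old}).
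\end{equation}
The amplitude nearest to $z_{\rm new}$ is $h$, and Eq.~\eqref{eq:cantor} then gives $z_{\rm old}$. Repeating this step until $z=h_0$ recovers the sequence.

To turn these rest points into sinks, take a smooth bounded $\chi$ that equals $z-z_*$ near each of the finitely many rest values $z_*$, including $h_0$. For small $\delta$ and every $\eta>0$, the box $|z-z_*|\le\delta$, $|v|\le1/2$ is invariant under the corresponding stimulus and is attracted to a hyperbolic sink with $z=z_*$. Each trajectory with $\eta=0$ enters the interior of its box in finite time. By continuity, the same holds for small $\eta>0$. Lemma~\ref{lem:persist}(i) in Appendix~\ref{app:persist} then lets us smooth $\phi$ and $D$, keeping $D$ nondecreasing.

\emph{General patterns.} Let $a\to b$ be a negative edge that remains once the tree edges are positive. By Lemma~\ref{lem:persist}(ii), a signal can be passed down the tree through fast relays, each copying its parent, without changing which sinks are reached.

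If $b$ is an ancestor of $a$, use Eq.~\eqref{eq:nfb} with $v=\gamma_b$ and $z=\gamma_a$. The variables above $b$ relay $h$, and those between $b$ and $a$ relay $v$.

Otherwise, let $a'\ne a$ be the parent of $b$. One of the nodes $a,a'$ is not an ancestor of the other, and we use it as $y$ in Eq.~\eqref{eq:ffl}. The other node, and the ancestors of both, carry or relay $h$. None of these nodes is $b$. Set $z=\gamma_b$ if $y$ is $a$, and $z=-\gamma_b$ if $y$ is $a'$.

In both cases the unused variables simply decay. This proves Theorem~\ref{thm:sign}(b). By Lemma~\ref{lem:persist}(i), adding small linear couplings makes every edge of $\mathcal G$ active, in either part of the theorem.

Perfect recall does not require any variable to visit exponentially many values. Attach to a single $y$ one copy of $z$ for each stimulus $h_j$ and each of $\lceil\log(L+1)\rceil$ binary digits. For this copy, let $c(h_i,h_j)$ be the corresponding digit of $i$ when $i\neq j$, and let $c$ vanish at all other pairs of amplitudes. Each copy rests only at $n=0$ or $n=1$, and together they store the predecessor of every stimulus. Their number is $(1+o(1))\log L!$, which is optimal to leading order. Yet reversing the sign of the single edge $h\to y$ makes the pattern unfrustrated and lowers its capacity to $C_L$.

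\section{One plasticity variable on any timescale}\label{sec:one}
\noindent We now take $d=1$, as in Ref.~\cite{barzon}, and remove the sign conditions. We also allow noise:
\begin{equation}\label{eq:sde}
d\gamma=F(\gamma,h)\,dt+G(\gamma,h)\,dW .
\end{equation}
The coefficients are locally Lipschitz in $\gamma$ and measurable in $h$, solutions do not explode, and $G=0$ is allowed. The initial value is fixed, and stimuli may belong to any measurable space.

Following the variability protocol of Ref.~\cite{barzon}, we draw $L$ stimuli independently from a distribution and present them in a uniformly random order. Each lasts for an independent exponential time with mean $\tau_h$, as for a Markov jump input. Brackets denote the average over the drawn stimuli.

\begin{theorem}\label{thm:one}
(a) In this setting, for all $F$, $G$, $\tau_h$ and all stimulus distributions,
\begin{equation}\label{eq:onebound}
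\langle\Ie\rangle,\ \langle\Is\rangle\ \le\ 9\log^2(4L).
\end{equation}
(b) For $G=0$ in the fast regime, and for any fixed set of $L$ stimuli, $\gamma$ has fewer than $2\cdot6^L$ possible final values.
\end{theorem}

\noindent The order of growth in (a) is optimal. Draw the stimuli uniformly from a finite pool so large that repetitions are unlikely, build Eq.~\eqref{eq:landscape} for this pool, and take $\tau_h$ large. Then $\langle\Ie\rangle$ is at least $C_L$, up to an arbitrarily small loss. With Eq.~\eqref{eq:nfb} in its place, two variables come arbitrarily close to $\log L!$. Part (b) shows that, for large $L$, one fast variable cannot separate all orderings even if it is tuned to the stimuli.

\subsection{Random durations act as random attractors}
\noindent Let $X$ be a finite linearly ordered set. Call $f:X\to X$ a \emph{retraction} if, for every $y$, it is constant on the closed interval between $y$ and $f(y)$. Then $f(y)$ is a fixed point, and it is the only one in this interval. Fast relaxation on a line acts in this way. The same is true at finite $\tau_h$, provided the retraction is random.

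To see this, consider a Markov chain on $X$ with jump rates $w(y,y')$. A rooted spanning forest is an acyclic set of directed edges, with at most one edge leaving each point. Its roots are the points that no edge leaves. Draw a forest with probability proportional to
\[
\tau_h^{-\#{\rm roots}}\prod_{{\rm edges}}w(y,y') ,
\]
and let $f(y)$ be the root reached from $y$. The matrix-forest theorem states that $f(y)$ is distributed as the chain started at $y$ and stopped at an independent exponential time with mean $\tau_h$ \cite{chebotarev,avena}. If the chain jumps only between neighbors, the path from $y$ to its root visits every intermediate point. Hence $f$ is a retraction.

\subsection{A short description of the final state}

\begin{lemma}\label{lem:code}
Let $f_1,\dots,f_L$ be independent, identically distributed retractions of $X$, and let $\pi$ be an independent uniform permutation. Fix $y_0$ and put $y_s=f_{\pi(s)}(y_{s-1})$. For every $1\le t\le L$,
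\[
H\big(y_t,\pi(t)\,\big|\,f_1,\dots,f_L\big)\le9\log^2(4L).
\]
\end{lemma}

\begin{proof}
We construct a short message from which a decoder who knows $f_1,\dots,f_L$ can recover $y_t$ and $\pi(t)$. All probabilities below average over this list, so the successive maps $f_{\pi(s)}$ are independent.

\emph{Markers.} For an interval $J$, let $\kappa(J)$ be the probability that the random retraction has no fixed point in $J$. Given $q\in(0,1]$, place markers $a_1<a_2<\dots$ as follows. Starting from a formal point $a_0$ below $X$, let $a_{i+1}$ be the smallest $a>a_i$ with $\kappa((a_i,a])<q$, and stop when there is none. Every interval without markers then has $\kappa\ge q$.

Call step $s$ a \emph{crossing} if the closed interval between $y_{s-1}$ and $y_s$ contains a marker. Call it \emph{long} if this interval contains at least three markers. Given the earlier maps,
\begin{equation}\label{eq:cross}
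\Pr({\rm crossing})\ge q,\qquad \Pr({\rm long})\le2q .
\end{equation}
The first bound is immediate if $y_{s-1}$ is a marker. Otherwise, with probability at least $q$, the next map has no fixed point in the maximal marker-free interval around $y_{s-1}$, and the step must leave that interval. For the second bound, let $a_i$ be the first marker $\ge y_{s-1}$. A long step to the right requires that $(a_i,a_{i+1}]$ contain no fixed point, which has probability less than $q$. For a long step to the left, use $(a_{i-1},a_i]$ with $a_i$ the last marker $\le y_{s-1}$.

If a crossing contains the marker $a$, then $y_s=f_{\pi(s)}(a)$. Its endpoint is thus determined by the marker and the label $\pi(s)$.

\emph{The message.} Use the scales $q_k=4^{-k}$ in the order $k=K,\dots,0$, where $K=\lfloor\log_4L\rfloor$. Put $t_{K+1}=0$. Let $t_k$ be the last crossing at scale $k$ in $(t_{k+1},t]$, or $t_k=t_{k+1}$ if there is none. At scale $k$ we write an entry for each long step in $(t_{k+1},t_k)$, in chronological order. We then write a closing entry for step $t_k$, which is blank if $t_k=t_{k+1}$.

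The entry for step $s$ gives $\pi(s)$ and the crossed marker nearest to $y_{s-1}$. Let $\rho(y)$ count the markers $\le y$ at the current scale, and let $y_u$ be the last position known to the decoder. No step strictly between $u$ and $s$ is long, so each changes $\rho$ by at most 2. The marker has index $\rho(y_{s-1})$ or $\rho(y_{s-1})+1$, and its offset from $\rho(y_u)$ takes at most $4L-2$ values. Including the closing flag and the blank, there are at most $8L^2$ possible entries.

At scale $0$, every step is almost surely a crossing. Hence $t_0=t$, and the last nonblank entry yields $y_t$ and $\pi(t)$.

\emph{Its length.} For $k<K$, a long step $s$ is written only if none of the steps $s+1,\dots,t$ is a crossing at scale $k+1$. By Eq.~\eqref{eq:cross}, the expected number of these entries is at most
\[
\sum_{s\le t}2q_k(1-q_{k+1})^{t-s}\le\frac{2q_k}{q_{k+1}}=8 .
\]
At scale $K$ it is at most $2q_KL\le8$. The message therefore has at most $9(K+1)$ entries on average. It ends at its $(K+1)$-th closing entry, so the messages form a prefix-free code. Their entropy is at most $9(K+1)\log(8L^2)\le9\log^2(4L)$.
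\end{proof}

Suppose now that, under each stimulus, $\gamma$ is a finite chain with nearest-neighbor jumps. Attach an independent forest to each drawn stimulus. The resulting retractions are independent and identically distributed. Since the stimuli and their forests are independent of $\pi$,
\[
I(\pi;Y_t\,|\,{\rm stimuli})\le I(\pi;Y_t\,|\,{\rm stimuli},f_1,\dots,f_L).
\]
Lemma~\ref{lem:code} bounds the right-hand side by $9\log^2(4L)$. Taking $t=L$ bounds $\langle\Ie\rangle$. Disclosing the independent time $T$ can only increase the information, so averaging over $t$ bounds $\langle\Is\rangle$. These bounds do not depend on the number of states. Appendix~\ref{app:limit} passes to the continuum and completes the proof of Theorem~\ref{thm:one}(a).

\subsection{A variable tuned to its stimuli}
\noindent To prove part (b), call a stimulus \emph{active} in an open interval $J$ if it has an equilibrium there. Consider all intervals with at most $s$ active stimuli. Let $g(s,t)-1$ be the largest number of points of such an interval that can be reached from outside it in at most $t$ relaxations. Clearly $g(0,t)=g(s,0)=1$.

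For each of $s$ active stimuli, cut $J$ at the infimum and at the supremum of its equilibria in $J$. A relaxation that enters $J$ and ends there must end at a cut. The $2s$ cuts leave $2s+1$ open pieces, some possibly empty. At most $k-1$ stimuli are active in the $k$-th piece from either end. A point reached inside a piece is reached from a cut in at most $t-1$ further relaxations. Therefore
\[
g(s,t)\le g(s,t-1)+2\sum_{k=0}^{s-1}g(k,t-1),
\]
and induction gives $g(s,t)\le2^s3^t$. Applying this with $s=t=L$ to the two half-lines on either side of the initial value proves Theorem~\ref{thm:one}(b).

\section{Linear populations with Hebbian and anti-Hebbian plasticity}\label{sec:hebb}

\begin{theorem}\label{thm:hebb}
Consider Eq.~\eqref{eq:net} with $\sigma>0$, with the activity averaged out, in the fast regime.

(a) Suppose that $\hat A$, $\bm\Lambda$ and all $\hat P_a$ have nonnegative entries, and that the entries of $\hat A$ are nondecreasing in $\bm\gamma$. Then Eq.~\eqref{eq:bounds} holds for all $N$ and $d$.

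(b) For any amplitudes, there are robust networks with $\hat A=\sum_ae^{\gamma_a}\hat A_a$, and with $\hat P_a$ of mixed sign, that attain Eq.~\eqref{eq:bounds} with $d=1$, that attain Eq.~\eqref{eq:full} with $d=2$, and that attain Eq.~\eqref{eq:full} with $N,d=O(L^2)$. In each case, one sample of $\bm x$ can be made to identify the state with arbitrarily small error probability.
\end{theorem}

\begin{proof}
(a) The entries of $e^{-\hat Mt}$ are nonnegative and nondecreasing in $\bm\gamma$. By Eq.~\eqref{eq:moments}, so are those of $\bm m$ and $\hat\Sigma$. The network thus follows a pattern with only positive edges.

(b) Take one population with unit decay and input $\Lambda_0h$, so that its mean squared activity is $\Lambda_0^2h^2+\sigma^2$. Add unstimulated populations with unit decay and self-inhibition $we^{\gamma_b}$, where $w\ge0$. Their mean squared activity is $\sigma^2/(1+we^{\gamma_b})$.

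The functions $1/(1+we^\gamma)$ span a dense subspace of $C^1$ on any compact interval. Indeed, their difference quotients in $w$ at $w=0$ converge in $C^1$ to nonzero multiples of all powers of $e^\gamma$. With diagonal $\hat P_a$, we can therefore approximate in $C^1$, on compact sets, any smooth system of the form
\begin{equation}\label{eq:additive}
\dot\gamma_a=c_ah^2+\sum_b\varphi_{ab}(\gamma_b).
\end{equation}
After smoothing, Eqs.~\eqref{eq:landscape} and \eqref{eq:nfb} have this form when they are built for the amplitudes $h_j^2$. Lemma~\ref{lem:persist}(i) gives the first two networks.

For the third, let $\psi(z)=-z(z^2-1)(z^2-9)/10$. For each pair $1\le i<j\le L$, take
\[
\dot z_{ij}=\psi(z_{ij})+u_i-u_j,\qquad z_{ij}(0)=0,
\]
where $u_j$ is, for now, the indicator of $h=h_j$. The function $\psi$ is odd, with $\psi'(0)<0$ and $\psi>-1$ on $[0,3]$. Also $\psi(5/2)>1$ and $\psi'<0$ on $[5/2,\infty)$. The first of $h_i,h_j$ to arrive thus sends $z_{ij}$ to a sink beyond $5/2$ or $-5/2$, and later stimuli cannot bring it back. These variables and the current stimulus determine the sequence so far.

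Approximate $\psi$ as above. Since the inputs are always $0$ or $\pm1$, the number of populations needed for each pair does not depend on $L$. Next choose $\theta_j\in(h_{j-1}^2,h_j^2)$, and replace $u_j$ by $s_j-s_{j+1}$, where $s_{L+1}=0$ and
\[
s_j=1-\frac1{1+e^{y_j}},\qquad \epsilon\dot y_j=\beta(h^2-\theta_j)-y_j .
\]
Each $s_j$ requires one more population. By Lemma~\ref{lem:persist}, the behavior is preserved for large $\beta$ and then small $\epsilon$.

Finally, for each $a$ add a population with unit decay that receives the stimulated population through a weight $e^{\gamma_a}$. These populations have means $\Lambda_0he^{\gamma_a}$, and the stimulated one has mean $\Lambda_0h$. Their variances do not depend on $\Lambda_0$. Let $\Lambda_0\to\infty$, adjusting $\hat P_a$ so that $\bm F$ is unchanged. The finitely many states are then identified with vanishing error.
\end{proof}

Equation~\eqref{eq:bounds} also covers any number of uncoupled copies of the circuit of Ref.~\cite{barzon} with relative inhibition $k\ge1$ and input to the excitatory population only. There $m_Em_I>0$, so the sign pattern is a star, whether each copy is Hebbian or anti-Hebbian.

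\section{Discussion}\label{sec:disc}
\noindent Multistability lets a circuit respond to temporal order, but the number of attractors does not determine how much order survives. With a scalar stimulus and fast unfrustrated plasticity, arbitrarily many variables can do no better than one well-designed variable. Enlarging the plasticity space, as proposed in Ref.~\cite{barzon}, raises the capacity of a sign pattern only when it introduces opposing pathways. This suggests a specific role for inhibition, depression or anti-Hebbian plasticity in sequence memory, and is consistent with the simulations of Ref.~\cite{ballintyn}.

The stack also implies a simple forgetting curve. Each entry is uniformly placed among the stimuli that follow the previous entry, so the $m$-th stimulus from the end survives with probability $1/m$. The same law arises in the one-dimensional retroactive interference model of Ref.~\cite{georgiou}. Lemma~\ref{lem:code} gives a counterpart without monotonicity, since the final state is fixed by a bounded average number of steps per scale.

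Several restrictions matter. Theorem~\ref{thm:sign} concerns scalar stimuli and complete deterministic relaxation. Its constructions are designed, so it does not show that a typical frustrated network recalls well. In Theorem~\ref{thm:hebb}(b), each gain pools the activity of several populations, and we give no bound on $N$ when $d=1$ or $d=2$. Theorem~\ref{thm:one}(a) needs random timing, because a noiseless leaky integrator with exactly timed stimuli can store a whole sequence in its digits.

Two questions on a single variable remain open. The constant in Eq.~\eqref{eq:onebound} is far from that of the lower bound $C_L$, and we do not know its best value. For a nonmonotone fast variable tuned to a fixed set of stimuli, our results place the capacity between order $\log^2L$ and order $L$. We expect the former to be correct, but have not proved it.

\appendix

\section{Persistence of attractors}\label{app:persist}
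\noindent We use two standard perturbation arguments.

\begin{lemma}\label{lem:persist}
Let a network be robust. In each case below, the modified network is robust when started at the continuation of the initial sink. Every sequence ends at the continuation of its original sink, and distinct states remain distinct.

(i) For each $j$, the field $\bm F(\cdot,h_j)$ is changed by a locally Lipschitz term that is sufficiently small on a compact neighborhood of the trajectories, and sufficiently small in $C^1$ near the sinks.

(ii) The field has the form $\bm F=\bm\Phi(\bm\gamma,\bm g(\bm\gamma,h),h)$, with $\bm\Phi$ and $\bm g$ smooth. It is replaced by $\dot{\bm\gamma}=\bm\Phi(\bm\gamma,\bm y,h)$ and $\epsilon\dot{\bm y}=\bm g-\bm y$, with $\epsilon>0$ sufficiently small.
\end{lemma}

\begin{proof}
Only finitely many relaxations are involved. Each sink $\bm\gamma_*$ has a quadratic Lyapunov function $V$. A small sublevel set of $V$ lies in the basin of the continued sink for all fields that are close enough in $C^1$. Each original relaxation enters the interior of this set in finite time. By Gronwall's inequality the perturbed one does too, which proves (i).

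For (ii), put $\bm e=\bm y-\bm g$, so that $\dot{\bm e}=-\bm e/\epsilon-(\partial_{\bm\gamma}\bm g)\dot{\bm\gamma}$. On bounded time intervals, $|\bm e|=O(e^{-t/\epsilon}+\epsilon)$, and Gronwall's inequality applies again. Near a sink, with $\bm\delta=\bm\gamma-\bm\gamma_*$,
\[
\frac{d}{dt}\big(V+|\bm e|^2\big)\le-c|\bm\delta|^2+C|\bm\delta||\bm e|-\Big(\frac2\epsilon-C\Big)|\bm e|^2 ,
\]
where $c,C>0$ do not depend on $\epsilon$. For small $\epsilon$ the right-hand side is negative definite. Thus $(\bm\gamma_*,\bm g(\bm\gamma_*,h))$ is a hyperbolic sink whose basin contains a neighborhood independent of $\epsilon$.
\end{proof}

\noindent Chains of relays are obtained by applying (ii) repeatedly.

\section{From finite chains to flows and diffusions}\label{app:limit}
\noindent Approximate Eq.~\eqref{eq:sde} by a chain on $\delta\mathbb Z\cap[-1/\delta,1/\delta]$. It jumps by $\pm\delta$ at rates
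\[
\frac{G^2}{2\delta^2}+\frac{\max(\pm F,0)}{\delta},
\]
and jumps that would leave the grid are suppressed. For fixed $h$, Eq.~\eqref{eq:sde} has a unique nonexplosive solution. The chains therefore converge to it in law as $\delta\to0$, whenever their initial points converge \cite{ethier}. By induction on $t$, the law of $Y_t$ converges weakly for every list of stimuli and every ordering.

Mutual information is lower semicontinuous under weak convergence. For each list, $\Ie$ and $\Is$ are thus at most the lower limits of their values for the chains. Fatou's lemma, applied to the average over lists, gives Eq.~\eqref{eq:onebound}.

\end{document}
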